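# Sharp Probabilistic Guarantees under Connected Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of an ellipsoidal uncertainty set is usually chosen from a bound on the probability of constraint violation. Nohadani and Sharma (2022) introduced connected ellipsoids, whose covariance matrices respond to past realizations through a GARCH-type recursion. We ask what their radius $r$ guarantees when the data follow that recursion. The classical bounds do not apply, because the sets are nonconvex and the data are heavy tailed. For Gaussian innovations, we show that the largest violation probability over all dimensions, horizons and parameters is exactly the one-period value $1-\Phi(r)$ when $r\ge1$, and is $1/2$ when $r<1$. The guarantee already holds for one second-order cone constraint that is implied by the exact robust counterpart. For general covariance updates with feedback through $k$ directions, the critical radius is $\sqrt k$ instead of $1$. We also give guarantees for innovations of unknown distribution.

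## 1. Introduction

Robust optimization (RO) replaces a random constraint by one that must hold on a set. Ellipsoids are popular sets because their radius has a direct meaning. For Gaussian data, radius $2.33$ limits the violation probability of a linear constraint to one percent. This is true in every dimension, although in high dimension the ellipsoid contains almost none of the probability mass.

In multiperiod problems, large deviations often raise the volatility of later periods. Nohadani and Sharma (2022) model this with *connected uncertainty* (CU) sets: each period has an ellipsoid, and its covariance matrix receives a rank-one update from the previous realization. For $T$ periods, they derive a conservative reformulation with $2^{T(T-1)/2}$ conic constraints. The sets are motivated by conditionally heteroskedastic time series, which suggests a question:

> *If the data are generated by that time series, how likely is a robust solution to be infeasible?*

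### 1.1. Background on Probabilistic Guarantees

For a single ellipsoid of radius $r$, three bounds are classical. The violation probability is at most $1-\Phi(r)$ for Gaussian noise, $e^{-r^2/2}$ for independent bounded noise (Ben-Tal and Nemirovski 2000), and $1/(1+r^2)$ when only two moments are known (El Ghaoui et al. 2003). Bertsimas and Sim (2004) treat budgeted sets, and Bertsimas et al. (2018) construct sets with such guarantees from data. Bertsimas et al. (2021) give a general theory for convex sets, constraints that are concave in the uncertainty, and sub-Gaussian coordinates.

### 1.2. Positioning

Connected ellipsoids fall outside this theory. The realizations are not sub-Gaussian, and the constraint is not concave in the underlying innovations. One can require the entire random path to stay in the sets, but in dimension $n$ this needs a radius of order $\sqrt n+\sqrt{\log T}$. Standard tail bounds for Gaussian polynomials (Janson 1997) deteriorate with the degree, which here grows with $T$. Martingale inequalities (de la Peña 1999) need a separate bound on the random variance. We know of no earlier guarantee for these sets that is independent of $n$ or of $T$.

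Our proofs borrow two main tools. One is the representation of Gaussian ARCH models by random coefficients (Tsay 1987, Pedersen and Wintenberger 2018). The other is the hypercontractive inequality of Nelson (1973). Our replacement of bounded innovations by Gaussian ones uses an inequality of Eaton (1970) and Pinelis (1994), and is related to the comparison theorems of Bellini et al. (2014) and Jourdain and Pagès (2022).

### 1.3. Examples

Consider two periods with zero centers, Gaussian innovations and $\Sigma_1=I$. Let $g,g'$ be independent standard normal variables.

**(a) Heavy tails and nonconvexity.** Let $n=1$ and $\Sigma_2=d_1^2$. The connected set is the bow tie $\{|d_1|\le r,\ |d_2|\le r|d_1|\}$. The variable $d_2$ has the law of $gg'$, whose tails are only exponential. Further periods make the tails heavier.

**(b) Dependence on the update.** Let $n$ be arbitrary, and protect the sum of the components of $d_2$. If $\Sigma_2=d_1d_1^\top$, the sum has the law of $\sqrt n\,gg'$, and its worst case is $\sqrt n\,r^2$. If $\Sigma_2$ keeps only the diagonal of $d_1d_1^\top$, the sum has the law of $g\|d_1\|$, and its worst case is $r^2$. Both sums have variance $n$. In the second model, however, the violation probability tends to $1/2$ as $n\to\infty$, for every fixed $r$.

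### 1.4. Contributions

- We give one second-order cone constraint whose violation probability is at most $1-\Phi(r)$, for $r\geq1$, under any Gaussian multivariate GARCH model of BEKK type (Theorem 1).
- We determine the exact guarantee of the sets of Nohadani and Sharma at every radius (Theorem 2). Centers and covariances may both depend on the past.
- For general updates, including radius dependence, we find the critical radius. Above it, we give a bound that is independent of the horizon and asymptotically exact (Theorem 3).
- We show that the two classical distribution-free bounds also carry over unchanged (Theorem 4).

**Notation.** All decisions are here-and-now. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letter $g$ denotes a standard normal variable independent of everything else.

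## 2. Probabilistic Guarantees with RO

### 2.1. Model

We study the constraint $\sum_{t=1}^T d_t^\top x_t\le B$, where
$$d_t=\mu_t+\epsilon_t\in\mathbb R^n,\qquad \epsilon_t=L_tu_t,\qquad L_tL_t^\top=\Sigma_t .$$
The initial values $\mu_1$ and $\Sigma_1\succeq0$ are given. The two updates of Nohadani and Sharma (2022) are $\mu_{t+1}=A_t\mu_t+F_td_t+c_t$ and
$$\Sigma_{t+1}=a_t\Sigma_t+f_t\,\epsilon_t\epsilon_t^\top+C_t,\qquad a_t,f_t\ge0,\quad C_t\succeq0. \tag{S}$$
We call (S) the *scalar update*. It is a special case of the *general update*
$$\Sigma_t=D_t+\sum_{s<t}\sum_j G_{stj}\,\epsilon_s\epsilon_s^\top G_{stj}^\top ,\qquad D_t\succeq0, \tag{G}$$
which has finitely many given matrices $G_{stj}$. Unrolling the recursion puts every BEKK model (Engle and Kroner 1995) in this form. The form also covers componentwise GARCH, and radius dependence of the type $\Sigma_t=h_t\Sigma_1$ with $h_{t+1}=c+ah_t+f\|\epsilon_t\|^2$.

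In the *robust model*, the $u_t$ are arbitrary vectors with $\|u_t\|\le r$. Equivalently, $\epsilon_t\epsilon_t^\top\preceq r^2\Sigma_t$ for all $t$. We call such paths *admissible*. In the *Gaussian model*, the $u_t$ are independent $N(0,I)$ vectors. All probabilities in this section refer to the Gaussian model.

The centers can be removed by the recursion of Nohadani and Sharma. Let $y_{T+1}=0$ and
$$y_t=x_t+(A_t+F_t)^\top y_{t+1},\qquad z_t=x_t+F_t^\top y_{t+1}.$$
Then $d_t^\top x_t+\mu_{t+1}^\top y_{t+1}=\mu_t^\top y_t+c_t^\top y_{t+1}+z_t^\top\epsilon_t$. Summing over $t$ gives
$$\sum_t d_t^\top x_t=\nu+S,\qquad \nu=\mu_1^\top y_1+\sum_{t<T}c_t^\top y_{t+1},\qquad S=\sum_t z_t^\top\epsilon_t .$$
Both $\nu$ and $z$ are linear in $x$. Let $V_r$ be the maximum of $S$ over admissible paths. The exact robust counterpart is
$$\nu+V_r\le B. \tag{RC}$$
A solution of (RC) is infeasible with probability at most $\mathbb P(S>V_r)$, with equality when (RC) is binding.

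### 2.2. A Second-Order Cone Constraint

Define deterministic matrices and a scalar by
$$\bar\Sigma_t=D_t+r^2\sum_{s<t}\sum_jG_{stj}\bar\Sigma_sG_{stj}^\top,\qquad \omega_r=\Big(\sum_t z_t^\top\bar\Sigma_tz_t\Big)^{1/2}.$$
For the scalar update, this recursion is $\bar\Sigma_1=\Sigma_1$ and $\bar\Sigma_{t+1}=(a_t+r^2f_t)\bar\Sigma_t+C_t$. Consider the second-order cone constraint
$$\nu+r\,\omega_r\le B. \tag{SOC}$$

**Theorem 1.** *For every update (G) and every $r\ge1$, we have $\mathbb P(S>r\omega_r)\le\bar\Phi(r)$.*

The proof writes $S$ as a Gaussian variable with an independent random scale, and then bounds one moment of that scale.

Let $\gamma_{stj}$ be auxiliary independent standard normal variables. Put $\Gamma_{st}=\sum_j\gamma_{stj}G_{stj}$ and define, backward in time,
$$w_s=z_s+\sum_{t>s}\Gamma_{st}^\top w_t .$$
For $0\le\tau\le T$ and a fixed history $\epsilon_1,\dots,\epsilon_\tau$, let
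$$D_t^\tau=D_t+\sum_{s\le\tau}\sum_jG_{stj}\epsilon_s\epsilon_s^\top G_{stj}^\top\quad(t>\tau),\qquad \sigma_\tau=\Big(\sum_{t>\tau}w_t^\top D^\tau_tw_t\Big)^{1/2}.$$

**Lemma 1.** *Given the history up to $\tau$, the sum $\sum_{t>\tau}z_t^\top\epsilon_t$ has the law of $g\sigma_\tau$. In particular, $S$ has the law of $g\sigma_0$.*

*Proof.* Take independent vectors $\xi_t\sim N(0,D_t^\tau)$, independent of $\gamma$, and set
$$\epsilon_t=\xi_t+\sum_{\tau<s<t}\Gamma_{st}\epsilon_s,\qquad t>\tau. \tag{1}$$
Neither $\xi_t$ nor the $\gamma_{stj}$ are used before period $t$. Given the earlier residuals, $\epsilon_t$ is therefore centered Gaussian with covariance (G), so (1) generates the Gaussian model. By the definition of $w$,
$$\sum_{t>\tau}w_t^\top\xi_t=\sum_{s>\tau}\Big(w_s-\sum_{t>s}\Gamma_{st}^\top w_t\Big)^{\!\top}\epsilon_s=\sum_{s>\tau}z_s^\top\epsilon_s. \tag{2}$$
Given $\gamma$, the left side is centered Gaussian with variance $\sigma_\tau^2$. ∎

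**Lemma 2.** *If $r\ge1$ and $p=r^2+1$, then $\|\sigma_0\|_{L^p}\le\omega_r$.*

*Proof.* Let $\gamma'$ be an independent copy of $\gamma$, and define
$$(Uh)(\gamma)=\mathbb E_{\gamma'}\,h\big(\gamma/r+\sqrt{1-r^{-2}}\,\gamma'\big).$$
Nelson's inequality states that $\|Uh\|_{L^p}\le\|h\|_{L^2}$ for $p=r^2+1$.

Stack the vectors $D_t^{1/2}w_t$ into one vector $X(\gamma)$, so that $\sigma_0=\|X(\gamma)\|$. The vector $w_t$ involves only variables $\gamma$ whose first index is at least $t$. Hence $X$ is a multilinear polynomial, and $U$ maps the function $X(r\,\cdot)$ to $X$. With $h(\gamma)=\|X(r\gamma)\|$, Jensen's inequality gives $\sigma_0\le Uh$. Thus
$$\|\sigma_0\|_{L^p}^2\le\mathbb E\|X(r\gamma)\|^2 .$$

By Lemma 1, the right side equals $\mathbb ES^2$ in the model with matrices $rG_{stj}$. In that model, $\mathbb E\Sigma_t=\bar\Sigma_t$ by induction, and the terms of $S$ are uncorrelated. The right side therefore equals $\omega_r^2$. ∎

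**Lemma 3.** *Let $r>0$ and $p=r^2+1$. If $Y\ge0$ and $\mathbb EY^p\le1$, then $\mathbb P(gY>r)\le\bar\Phi(r)$.*

*Proof.* We have $\mathbb P(gY>r)=\mathbb E\,\bar\Phi(r/Y)$, with the convention $\bar\Phi(r/0)=0$. It suffices to show that
$$H(y)=\bar\Phi(r)+\frac{r\varphi(r)}{p}\,(y^p-1)-\bar\Phi(r/y)$$
is nonnegative for $y\ge0$. Clearly $H(1)=0$. The inequality $H(0)\ge0$ is the bound $\bar\Phi(r)\ge r\varphi(r)/(1+r^2)$ of Gordon (1941).

The derivative is $H'(y)=r\varphi(r)y^{p-1}-r\varphi(r/y)y^{-2}$. At $y=e^s$, it has the sign of
$$\kappa(s)=(p+1)s+\tfrac{r^2}{2}(e^{-2s}-1).$$
This function is strictly convex, with $\kappa(0)=0$, $\kappa'(0)=2$ and $\kappa(-\infty)=+\infty$. Hence $H$ first increases, then decreases until $y=1$, and then increases. Its minimum is attained at $0$ or at $1$. ∎

*Proof of Theorem 1.* If $\omega_r=0$, then $S=0$ almost surely by Lemmas 1 and 2. Otherwise, these lemmas allow us to apply Lemma 3 to $Y=\sigma_0/\omega_r$. ∎

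No constant is lost because the exponent $r^2+1$ supplied by Nelson's inequality is the one that appears in Gordon's bound.

**Remark.** The factor $r^2$ in the recursion for $\bar\Sigma_t$ cannot be replaced by any $\lambda\in[0,r^2-2)$. Take Example (a) with $z=(1,c)$, so that $\sigma_0=|1+c\gamma|$. The function $y\mapsto\bar\Phi(r/|y|)$ has a bounded third derivative. Taylor's formula at $y=1$ gives
$$\mathbb P\big(S>r\sqrt{1+\lambda c^2}\big)=\bar\Phi(r)+\tfrac12r\varphi(r)(r^2-2-\lambda)c^2+O(c^3),$$
which exceeds $\bar\Phi(r)$ for small $c>0$.

### 2.3. Scalar Matrix Dependence

Let $\pi(r)$ be the supremum of $\mathbb P(S>V_r)$ over all $n$, $T$, decisions $x$, and parameters of the scalar update.

**Theorem 2.** *Under the scalar update, $V_r\ge r\omega_r$ for every $r>0$, so (RC) implies (SOC). Moreover,*
$$\pi(r)=\begin{cases}1/2,&0<r<1,\\ \bar\Phi(r),&r\ge1.\end{cases}$$

*Proof.* We construct an admissible path with $S\ge r\omega_r$. We may assume $\omega_r>0$, since the zero path is admissible.

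*Choice of signs.* Put $b_t=\sqrt{a_t+r^2f_t}$ and $C_0=\Sigma_1$. For signs $\varsigma_t\in\{-1,1\}$, define $v_{T+1}=0$ and
$$v_t=\varsigma_tz_t+b_tv_{t+1},\qquad \ell_t=(v_t^\top C_{t-1}v_t)^{1/2},\qquad \Lambda=\Big(\sum_t\ell_t^2\Big)^{1/2}.$$
We have $\bar\Sigma_s=\sum_{t\le s}b_t^2\cdots b_{s-1}^2C_{t-1}$. The average of $\Lambda^2$ over all signs is therefore
$$\sum_t\sum_{s\ge t}b_t^2\cdots b_{s-1}^2\,z_s^\top C_{t-1}z_s=\omega_r^2 .$$
Fix signs with $\Lambda\ge\omega_r$.

*The path.* Let $m_0=0$ and $b_0=0$, and define
$$m_t=b_{t-1}m_{t-1}+\frac r\Lambda C_{t-1}v_t,\qquad \lambda_t=\frac1{\Lambda^2}\sum_{s\le t}\ell_s^2\le1 .$$
Set $\epsilon_t=\pm m_t/\sqrt{\lambda_t}$, with the sign that makes $z_t^\top\epsilon_t\ge0$. If $\lambda_t=0$, then $m_t=0$ and we set $\epsilon_t=0$. Summation by parts gives
$$S\ge\sum_t\varsigma_tz_t^\top m_t=\sum_tv_t^\top(m_t-b_{t-1}m_{t-1})=r\Lambda\ge r\omega_r .$$

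*Admissibility.* Since $m_tm_t^\top=\lambda_t\epsilon_t\epsilon_t^\top$, it suffices to prove $m_tm_t^\top\preceq r^2\lambda_t\Sigma_t$. We use induction. Write $\Sigma_{t+1}=K_t+C_t$, with $K_0=0$ and $K_t=a_t\Sigma_t+f_t\epsilon_t\epsilon_t^\top$. The claim for $t$ implies
$$b_t^2m_tm_t^\top\preceq r^2\lambda_tK_t,$$
and this inequality is trivial for $t=0$. For any vector $h$, Cauchy–Schwarz then gives
$$|h^\top m_{t+1}|\le r\sqrt{\lambda_t}\sqrt{h^\top K_th}+r\,\frac{\ell_{t+1}}\Lambda\sqrt{h^\top C_th}\le r\sqrt{\lambda_{t+1}}\sqrt{h^\top\Sigma_{t+1}h}.$$
This is the claim for $t+1$. Hence $V_r\ge r\omega_r$.

*The case $r\ge1$.* Theorem 1 gives $\pi(r)\le\bar\Phi(r)$. Equality is attained with $n=T=1$.

*The case $r<1$.* By Lemma 1, $S$ is symmetric, so $\pi(r)\le1/2$. For the lower bound, we give an example for any integer $k>r^2$. For $k=1$, it has the form (S). Let $n=k$ and
$$\Sigma_t=h_tI,\qquad h_1=1,\qquad h_{t+1}=h_t+f\|\epsilon_t\|^2=h_t(1+f\|u_t\|^2), \tag{3}$$
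and let $S$ be the first component of $\epsilon_T$. Then $V_r=r(1+fr^2)^{(T-1)/2}$, while $S$ has the law of $g\sqrt{h_T}$.

As $f\downarrow0$, we have $f^{-1}\mathbb E\log(1+f\|u_1\|^2)\to k>r^2$. Fix $f>0$ with $\mathbb E\log(1+f\|u_1\|^2)>\log(1+fr^2)$. The law of large numbers gives $\sqrt{h_T}/V_r\to\infty$ almost surely as $T\to\infty$. Hence $\mathbb P(S>V_r)\to1/2$. ∎

For any target probability up to $\bar\Phi(1)\approx0.159$, the radius of a connected ellipsoid can thus be read from the normal table. The guarantee extends to unequal radii $r_t\ge r$ and to any conservative reformulation of (RC). If the guarantee is the only purpose of the sets, then (SOC) provides it with a feasible region that contains that of (RC).

**Remark.** A fixed budget $\sum_t\|u_t\|^2\le R^2$ shared by all periods has no such property. In (3), it limits $h_T$ to $e^{fR^2}$, whereas the random $h_T$ tends to infinity. The violation probability then tends to $1/2$ for every $R$.

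### 2.4. General Matrix Dependence

Example (b) shows that Theorem 2 fails for general updates. The extent of the failure depends on the number of directions through which a residual affects the future.

**Definition 1 (Feedback rank).** The update (G) has *feedback rank at most $k$* if, for every $s$, the rows of all matrices $G_{stj}$ lie in one subspace of dimension at most $k$.

The feedback rank never exceeds $n$, and a model driven by $k$ linear factors has feedback rank at most $k$. For $k\ge1$, let $\pi_k(r)$ be the supremum of $\mathbb P(S>V_r)$ over all $n$, $T$, decisions, and updates of feedback rank at most $k$.

**Theorem 3.** *If $r<\sqrt k$, then $\pi_k(r)=1/2$. If $\rho=1$ or $\rho\ge\sqrt2$, and $r^2\ge k-1+\rho^2$, then*
$$\bar\Phi(r)\le\pi_k(r)\le\min\Big\{\bar\Phi(\rho),\ \frac{\varphi(\rho)}{r}\Big(\frac\rho r\Big)^{\rho^2}\Big\}. \tag{4}$$
*In particular, $\pi_k(\sqrt k)<1/(4k)$. For fixed $k$, we have $\pi_k(r)/\bar\Phi(r)\to1$ as $r\to\infty$.*

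The proof is in the electronic companion. It builds an admissible path one period at a time, and each period's gain covers the decrease of a moment of $\sigma_\tau$.

**Summary for ellipsoidal sets.** In every model (G), a radius independent of the horizon suffices for any target probability. The radius must in general grow with the feedback rank: the worst violation probability drops from $1/2$ to below $1/(4k)$ exactly at $r=\sqrt k$. The scalar update has full feedback rank $n$, yet its critical radius is $1$.

## 3. Probabilistic Guarantees with DRO

As in distributionally robust optimization (DRO), we now let the law of $u_t$ be unknown and depend on the past. The factor $L_t$ may be any square matrix determined by the past with $L_tL_t^\top=\Sigma_t$. We consider three ambiguity sets for the conditional law of $u_t$.

- **(M)** The mean is zero, and the covariance is at most $I$.
- **(B)** The components are independent, have mean zero, and lie in $[-1,1]$.
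- **(SG)** $\mathbb Ee^{h^\top u_t}\le e^{\|h\|^2/2}$ for all $h$.

**Theorem 4.** *For every update (G) and every $r\ge1$,*
$$\mathbb P(S>r\omega_r)\le\begin{cases}1/(1+r^2)&\text{under (M)},\\ e^{-r^2/2}&\text{under (B)},\\ 3e^{-r^2/2}&\text{under (SG)}.\end{cases}$$
*Under the scalar update, the same bounds hold for $\mathbb P(S>V_r)$. For $r<1$, the supremum of $\mathbb P(S>V_r)$ over scalar updates and over any one of the three ambiguity sets is $1$.*

The proof is in the electronic companion. The first two bounds are those known for a single ellipsoid. We do not know whether the factor $3$ can be removed from the third.

## 4. Application: Portfolio Value-at-Risk

Consider a fixed exposure $z$ to $n=100$ assets over $T=5$ days, normalized so that $z^\top\Sigma_1z=1$. Let the residuals follow the Gaussian model with $a_t=0.9$, $f_t=0.05$ and $C_t=0.05\,\Sigma_1$. We seek a margin that the total loss $S$ exceeds with probability at most one percent.

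Put $h_1=1$ and $h_{t+1}=(0.9+0.05r^2)h_t+0.05$. Then $\omega_r^2=\sum_th_t$. Also $V_r=r\sum_t\sqrt{h_t}$, because maximizing $z^\top\epsilon_t$ also maximizes the next variance in direction $z$. These formulas give the following rounded values.

| Method | Radius | Margin |
|---|---|---|
| (RC), with sets that contain the path with probability 0.99 | 12.1 | 1,240 |
| Cantelli's inequality with the exact variance | – | 22.2 |
| (RC), with the radius from Theorem 2 | 2.33 | 14.2 |
| (SOC), by Theorem 1 | 2.33 | 6.4 |

Treating $S$ as normal would give $5.2$, without a guarantee. On a particular instance, (SOC) can still be very conservative when $a_t+r^2f_t>1$ and the horizon is long.

## 5. Conclusion

For radii of at least one, the connected ellipsoids of Nohadani and Sharma give the same Gaussian, bounded-noise and two-moment guarantees as a single ellipsoid. Each guarantee is also available from one second-order cone constraint, which remains valid for all BEKK updates. For those updates, the sets themselves need a radius of at least the square root of the feedback rank in the worst case. The exact value of $\pi_k(r)$ above this threshold and the effect of estimated parameters remain open.

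## Electronic Companion

### EC.1. Proof of Theorem 3

We begin with the inequality for one period.

**Lemma 4.** *Let $p=2$ or $p\ge3$, and let $r^2\ge k+p-2$. Let $\alpha\ge0$ and $Q\succeq0$ be random, with finite moments of all orders. Suppose the range of $Q$ lies in a fixed subspace $E\subseteq\mathbb R^n$ of dimension at most $k$. Let $u\sim N(0,I)$ be independent of $(\alpha,Q)$, and put*
$$N(v)=\big\|(\alpha+v^\top Qv)^{1/2}\big\|_{L^p}.$$
*Then, for every $b\in\mathbb R^n$,*
$$\big\|b^\top u+g(\alpha+u^\top Qu)^{1/2}\big\|_{L^p}\le\|g\|_{L^p}\max_{\|v\|\le r}\big\{b^\top v/r+N(v)\big\}.$$

*Proof.* We may assume $\dim E=k\ge1$. Write $u=\chi\theta+u'$, where $\theta$ is a unit vector in $E$, $\chi\ge0$ and $u'\perp E$. These three variables are independent, and $\mathbb E\chi^p=(k+p-2)\,\mathbb E\chi^{p-2}$. Let $J$ be the $p$th power of the left side, and let $N^*=\max_{\|v\|\le r}N(v)$.

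*Step 1: replacing $\chi$ by $r$ in the variance.* Put $M(s,y)=\mathbb E|s+g\sqrt y|^p$. For $y>0$, its derivative in $y$ is
$$M_y(s,y)=\tfrac{p(p-1)}2\,\mathbb E|s+g\sqrt y|^{p-2}.$$
This is nondecreasing in $y$, because $|\cdot|^{p-2}$ is convex or constant. We claim that, for $s\in\mathbb R$ and $a,q\ge0$,
$$\mathbb EM(\chi s,a+\chi^2q)\le\mathbb EM(\chi s,a+r^2q). \tag{5}$$

By continuity, assume $a>0$. For $\lambda\in[0,1]$, let $y_\lambda=a+(1-\lambda)r^2q+\lambda\chi^2q$. Homogeneity gives
$$\frac{d}{d\lambda}\mathbb EM(\chi s,y_\lambda)=q\,\mathbb E\big[(\chi^2-r^2)\chi^{p-2}\psi(\chi)\big],\qquad\psi(\chi)=M_y(s,y_\lambda/\chi^2).$$
The function $\psi$ is nonnegative and nonincreasing, so $(\chi^2-r^2)\psi(\chi)\le(\chi^2-r^2)\psi(r)$. The derivative is therefore at most
$$q\,\psi(r)\,(k+p-2-r^2)\,\mathbb E\chi^{p-2}\le0,$$
which proves (5).

Condition on $(\alpha,Q,\theta)$, and apply (5) with $s=b^\top\theta$, $q=\theta^\top Q\theta$ and $a=\alpha+\operatorname{Var}(b^\top u')$. We obtain
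$$J\le\mathbb E|b^\top u+gY|^p,\qquad Y=(\alpha+r^2\theta^\top Q\theta)^{1/2}.$$

*Step 2: replacing $Y$ by a constant.* For $p\ge2$, the inequality of Hanner (1956) states that
$$\|X+Z\|_{L^p}^p+\|X-Z\|_{L^p}^p\le\big(\|X\|_{L^p}+\|Z\|_{L^p}\big)^p+\big|\|X\|_{L^p}-\|Z\|_{L^p}\big|^p .$$
The right side is nondecreasing in $\|Z\|_{L^p}$. Apply this conditionally on $(u,g)$, with the constant $X=b^\top u$ and with $Z=gY$. The conditional norm of $Z$ is $|g|N(r\theta)\le|g|N^*$. Since $g$ is symmetric,
$$J\le\mathbb E|b^\top u+gN^*|^p=\|g\|_{L^p}^p\big(\|b\|^2+N^{*2}\big)^{p/2}. \tag{6}$$

*Step 3: one vector achieves both terms.* The function $N$ is convex and even. It thus attains $N^*$ at a point $r\theta^*$ with $\|\theta^*\|=1$ and $b^\top\theta^*\ge0$. Let $\eta$ be a subgradient there. Since $N\le N^*$ on the ball, $\eta^\top(v-r\theta^*)\le0$ on the ball. Hence $\eta=\beta\theta^*$ for some $\beta\ge0$.

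The inequalities $N^*+\beta r\le N(2r\theta^*)\le2N^*$ give $\beta r\le N^*$. For $\|v\|\le r$, it follows that
$$N(v)\ge N^*-\beta r\,(1-\theta^{*\top}v/r)\ge N^*\,\theta^{*\top}v/r .$$
The maximum in the lemma is therefore at least $\|b+N^*\theta^*\|\ge(\|b\|^2+N^{*2})^{1/2}$. Together with (6), this proves the lemma. ∎

*Proof of Theorem 3.* Example (3) has feedback rank at most $k$, and $S$ is always symmetric. Hence $\pi_k(r)=1/2$ for $r<\sqrt k$. The lower bound in (4) is attained with $T=1$.

For the upper bound, put $p=\rho^2+1$, so that $p$ and $r$ satisfy the hypotheses of Lemma 4. Fix an admissible history up to $\tau-1$. If the next residual is $\epsilon_\tau=L_\tau v$, then $\sigma_\tau^2=\alpha+v^\top Qv$, where
$$\alpha=\sum_{t>\tau}w_t^\top D_t^{\tau-1}w_t,\qquad Q=\sum_{t>\tau}\sum_jL_\tau^\top G_{\tau tj}^\top w_tw_t^\top G_{\tau tj}L_\tau .$$
By Definition 1, the range of $Q$ lies in a fixed subspace of dimension at most $k$.

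Lemma 1, applied at $\tau-1$ and at $\tau$, shows that $g\sigma_{\tau-1}$ has the law of $z_\tau^\top L_\tau u+g(\alpha+u^\top Qu)^{1/2}$. Lemma 4 thus provides an admissible $\epsilon_\tau$ with
$$r\|\sigma_{\tau-1}\|_{L^p}\le z_\tau^\top\epsilon_\tau+r\|\sigma_\tau\|_{L^p}.$$
Choose these residuals successively and sum over $\tau$. Since $\sigma_T=0$, we obtain $V_r\ge r\|\sigma_0\|_{L^p}$.

If this norm is zero, then $S=0$ almost surely. Otherwise, put $Y=\sigma_0/\|\sigma_0\|_{L^p}$, so that $\mathbb P(S>V_r)\le\mathbb E\,\bar\Phi(r/Y)$. Since $r\ge\rho$, Lemma 3 bounds this by $\bar\Phi(\rho)$. Moreover, $t^{\rho^2}\varphi(t)$ is largest at $t=\rho$, so
$$\bar\Phi(t)\le\varphi(t)/t\le\rho^{\rho^2}\varphi(\rho)\,t^{-p}\qquad(t>0).$$
Taking $t=r/Y$ and using $\mathbb EY^p=1$ gives the second upper bound in (4).

For $\rho=1$ and $r=\sqrt k$, this bound is $\varphi(1)/k<1/(4k)$. For $\rho^2=r^2-k+1$, it equals
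$$\frac{\varphi(r)}r\,e^{(k-1)/2}\Big(1-\frac{k-1}{r^2}\Big)^{\rho^2/2},$$
which is $(1+o(1))\bar\Phi(r)$ as $r\to\infty$. ∎

### EC.2. Proof of Theorem 4

*Ambiguity set (M).* Since $r\ge1$, induction gives $\mathbb E\Sigma_t\preceq\bar\Sigma_t$. The terms of $S$ are martingale differences, so $\mathbb ES=0$ and $\mathbb ES^2\le\omega_r^2$. Cantelli's inequality gives the bound. The other two sets are contained in (M), so we may now assume $\omega_r>0$.

*Ambiguity set (B).* Let $q\ge3$ and $\phi(y)=y_+^q$. For a centered variable $\eta\in[-1,1]$ and constants $a,c$, we use the comparison of Eaton (1970) and Pinelis (1994):
$$\mathbb E\phi(a+c\eta)\le\tfrac12\big(\phi(a+c)+\phi(a-c)\big)\le\mathbb E\phi(a+cg). \tag{7}$$
The first inequality is convexity of $\phi$. For the second, the function $y\mapsto\phi(a+\sqrt y)+\phi(a-\sqrt y)$ has derivative $\frac12\int_{-1}^1\phi''(a+s\sqrt y)\,ds$. This is nondecreasing because $\phi''$ is convex, so Jensen's inequality applies with $y=c^2g^2$.

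Let $S^{(\tau)}$ be the value of $S$ when the first $\tau$ innovations follow the given law and the rest are Gaussian. Condition on the past before period $\tau$. Use construction (1) from time $\tau-1$, with $\xi_\tau=L_\tau u_\tau$. Neither the conditional law of the later periods nor identity (2) requires $\xi_\tau$ to be Gaussian. Hence $S^{(\tau)}$ has the law of
$$\sum_{s<\tau}z_s^\top\epsilon_s+w_\tau^\top L_\tau u_\tau+\sum_{t>\tau}w_t^\top\xi_t .$$
This expression is affine in $u_\tau$, with coefficients conditionally independent of $u_\tau$. Applying (7) to one component at a time gives $\mathbb E\phi(S^{(\tau)})\le\mathbb E\phi(S^{(\tau-1)})$.

Thus $\mathbb E\phi(S)\le\mathbb E\phi(g\sigma_0)$. By Lemma 2 and Markov's inequality,
$$\mathbb P(S>r\omega_r)\le\mathbb E(g/r)_+^q\qquad\text{for }3\le q\le r^2+1 .$$
Three cases remain.

- If $r^2\ge3$, take $q=r^2$. Then $(g/r)_+^q\le e^{rg-r^2}$, whose expectation is $e^{-r^2/2}$.
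- If $2\le r^2\le3$, take $q=3$. Then $\mathbb Eg_+^3=\sqrt{2/\pi}<2\sqrt2/e\le r^3e^{-r^2/2}$.
- If $1\le r^2\le2$, use the bound for (M) and $e^{r^2/2}\le1+r^2$.

*Ambiguity set (SG).* The bound is trivial for $r^2<2$, so let $q=r^2/2\ge1$. Put $\delta=(2e^{-q})^{1/q}\le1$. For a unit vector $h$ determined by the past, the variable $\eta=h^\top u_s$ satisfies $(|\eta|/r)^{2q}\le e^{r|\eta|-r^2}$. Its conditional moment of order $2q$ is therefore at most $(\delta r^2)^q$. For every deterministic $h$, it follows that
$$\|(h^\top\epsilon_s)^2\|_{L^q}\le\delta r^2\,\|h^\top\Sigma_sh\|_{L^q}.$$
Minkowski's inequality and induction on $t$ now give
$$\|h^\top(\Sigma_t-D_t)h\|_{L^q}\le\delta\,h^\top(\bar\Sigma_t-D_t)h,\qquad \|h^\top\Sigma_th\|_{L^q}\le h^\top\bar\Sigma_th .$$

Let $W=\sum_tz_t^\top\Sigma_tz_t$ and $W_0=\sum_tz_t^\top D_tz_t$. Then $\|W-W_0\|_{L^q}\le\delta(\omega_r^2-W_0)$, so
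$$\mathbb P(W>\omega_r^2)\le\delta^q=2e^{-r^2/2}.$$
Iterated conditioning gives $\mathbb Ee^{\lambda S-\lambda^2W/2}\le1$. With $\lambda=r/\omega_r$, this yields $\mathbb P(S>r\omega_r,\ W\le\omega_r^2)\le e^{-r^2/2}$. Adding the two estimates proves the bound.

*The scalar update.* For $r\ge1$, the bounds on $\mathbb P(S>V_r)$ follow from $V_r\ge r\omega_r$. For $r<1$, take (3) with $k=f=1$ and $L_t=\sqrt{h_t}$. Let $u_1,\dots,u_{T-1}$ be independent random signs. For $\beta\in(0,1)$, let $u_T$ independently equal $\beta$ with probability $1/(1+\beta)$, and $-1$ otherwise. These laws belong to (B), and hence to (M) and, by Hoeffding's lemma, to (SG).

For large $T$, we have $\beta\,2^{(T-1)/2}>r(1+r^2)^{(T-1)/2}=V_r$. The violation probability is then $1/(1+\beta)$, which tends to $1$ as $\beta\downarrow0$. ∎
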